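# Every Bandit Algorithm Can Be Distributed: Black-Box Reductions with Low Individual Regret and Low Communication Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In cooperative bandits, $M$ agents face the same instance for $T$ time slots. The aim is for each agent to pay a $1/M$ share of the centralized regret while communicating rarely. Existing solutions design a communication policy around one learning rule. This paper gives reductions that work for every learning rule.

For standard $K$-armed bandits, the agents simulate an arbitrary algorithm exactly and split its regret evenly, losing a factor arbitrarily close to one and a small additive term. The communication cost is constant in $T$ for every algorithm with logarithmic regret, including UCB and Thompson sampling.

For an arbitrary class of $N$ instances, which may be structured bandits, contextual bandits or episodic reinforcement learning problems, every algorithm can be sped up by a factor $\tilde\Omega(M/\log N)$ on every instance, up to additive terms, with $\tilde O(\log N)$ communication rounds. No structural assumption is needed, and the number of arms does not enter. For worst-case rates such as $\sqrt T$, the number of rounds is independent of $T$. Lower bounds show that, for large $M$, the speedup and the number of rounds are both optimal up to factors logarithmic in $MT$. The bound on the speedup holds even with unlimited communication.

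## 1 Introduction

Servers, sensors and robots often learn about a common environment at the same time. If $M$ such agents pooled all their observations, each could hope to pay a $1/M$ share of the regret of one learner who makes all $MT$ decisions. The cooperative bandit literature asks how much communication this requires.

So far the question has been answered one algorithm at a time (Table 1). The leader-follower algorithm DPE2 [18] has constant communication cost, meaning independent of $T$, but its leader bears almost all the regret. UCB-TCOM [19] balances the regret with $O(KM\log\log T)$ messages. DEMAB [20] has near-minimax group regret with $O(M\log(MK))$ messages.

The closest work is that of Yang, Wang, Hajiesmaili, Zhang, Lui and Towsley [22]. Their elimination algorithm DoE-bandit has order-optimal individual regret and constant communication cost. They observe that elimination has larger regret than UCB in practice, and they ask for an algorithm based on UCB or Thompson sampling with the same guarantees.

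| Algorithm | Learning rule | Individual regret | Messages |
|---|---|---|---|
| DPE2 [18] | KL-UCB | $O(K\log T)$ | $O(K^2M^2\Delta_{\min}^{-2})$ |
| UCB-TCOM [19] | UCB | $O((K/M)\log T)$ | $O(KM\log\log T)$ |
| DoE-bandit [22] | elimination | $O((K/M)\log T)$ | $O(KM\log\Delta_{\min}^{-1})$ |
| **Prefetch** | any with logarithmic regret | $(1+\varepsilon)R/M$ | $O_\varepsilon(M(K+\log\Delta_{\min}^{-1}))$ |
| **Rehearse** | any, on any class of $N$ instances | $\tilde O((R/M)\log N)$ | $\tilde O(M\log N)$ |

*Table 1: $R$ is the regret of the given single-agent algorithm over $MT$ pulls, and $\tilde O$ hides powers of $\log(MT)$. Additive regret terms are omitted. The message count of Prefetch is shown for UCB-type bounds on the pulls and large $T$. See Theorems 1 and 2.*

Work on batched bandits is also tied to particular rules. Variants of Thompson sampling use $O(K\log T)$ batches [13], or an expected number of order $\log\log T$ on a fixed instance [12]. A special explore-then-commit rule is asymptotically optimal with a bounded expected number of batches [10]. Karpov and Zhang [14] prove round–regret trade-offs for cooperating agents in the standard setting.

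For general model classes, the low-switching algorithms of [15, 21] need a number of updates that grows with an eluder-type dimension. For a class of $N$ models, that dimension can be of order $N$.

### 1.1 Contributions

We ask whether an *arbitrary* learning algorithm can be shared among agents who rarely communicate, and at what price.

1. **Standard bandits (Theorem 1).** Prefetch runs any given algorithm without changing its decisions, and all agents pull the same arm in every slot. With UCB or Thompson sampling as input, it answers the question of [22].
2. **Arbitrary classes (Theorem 2).** Rehearse distributes any algorithm for any class of $N$ instances. Its guarantee holds instance by instance. Its number of rounds depends on the class only through $\log N$.
3. **Optimality (Theorem 3).** On some classes the speedup is $\tilde O(M/\log N)$ even if communication is free. On others, $\tilde\Omega(\log N)$ rounds are needed for any speedup beyond $O(\log N)$.

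To our knowledge, these are the first reductions that distribute an arbitrary algorithm with so little communication.

Several ingredients are borrowed. Feeding an algorithm from queues of stored rewards is due to Joulani, György and Szepesvári [11], and the local burn-in is from [20]. Running an algorithm on a reference model is the device behind lower bounds for the decision-estimation coefficient [4, 5]. Its noiseless ancestor is halving with membership queries [7]. We also use tempered exponential weights [3], a metric median [8], and subadditivity of the Hellinger distance [9]. The first lower bound adapts the tree martingale behind the failure of decoupling in $c_0$ [6], and the second uses pointer chasing. The versions needed here are all proved below.

## 2 Problem Description

There are $M$ agents, a finite set of $K\ge2$ arms, and a known horizon $T$. Write $n=MT$ and assume $n\ge2$.

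An instance assigns to each arm $a$ a distribution $P(\cdot|a)$ of observations. An observation determines a reward in $[0,1]$. Let $\mu(a)$ be the mean reward, $\Delta(a)=\max_b\mu(b)-\mu(a)$ the gap, and $\Delta_{\min}$ the smallest positive gap.

In each slot $u$, each agent $j$ pulls an arm $I_u^j$ and privately receives an independent observation. The maximum individual regret is
$$\bar R_T=\max_j\ \mathbb E\sum_{u=1}^T\Delta(I_u^j).$$
The group regret is at most $M\bar R_T$. For a single-agent algorithm $\mathcal A$, let $R_{\mathcal A}(s)$ be its expected regret over its first $s$ pulls on the same instance. The *speedup* is $R_{\mathcal A}(n)/\bar R_T$.

As in [22], the network is complete and has no delays or losses. After any slot, any agent may call a *communication round*, in which the agents may exchange anything. Nothing is exchanged outside rounds. In our algorithms, a round consists of at most one message from each agent to agent 1, the *coordinator*, and one reply. It therefore costs at most $2M$ messages. We count messages and not bits.

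We consider two settings.

- In the **standard setting**, the observation is the reward and the distributions are arbitrary.
- In the **structured setting**, the instance $P_\theta$ belongs to a known class $\Theta$ of size $N\ge2$, and $K$ may be arbitrarily large. Taking arms to be policies covers contextual bandits with i.i.d. contexts. Taking observations to be trajectories covers episodic reinforcement learning.

Logarithms are natural unless marked. The letters $c,C$ and the symbol $\lesssim$ refer to universal constants. For a measure $\nu$ on arms, $\nu(f)=\sum_a\nu(a)f(a)$. The Hellinger metric $h$ is given by $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$, and it satisfies $\mathrm{TV}\le\sqrt2\,h$.

## 3 Algorithms

### 3.1 Prefetch: Exact Simulation in the Standard Setting

The coordinator runs $\mathcal A$ on rewards that the team has collected in advance. The *stock* of an arm is the total number of rewards collected from it for $\mathcal A$ so far.

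Increasing an exhausted stock by a factor $1+\varepsilon$ wastes few pulls, but it needs order $\log n$ rounds. Prefetch uses separate test samples to find out when a larger increase is safe. These tests never restrict the choices of $\mathcal A$.

For $\varepsilon\in(0,1]$, set
$$Y=\frac{K\log_2(2n)}{\varepsilon},\quad \lambda=\varepsilon\log n+2\log Y,\quad \bar s=\frac{\varepsilon^2n}{K\lambda},\quad s_k=2^kM\Big\lceil\frac{\min\{\lambda,\bar s\}}{M}\Big\rceil .$$

The algorithm keeps a candidate set $\mathcal C$. To *run level $k$*, it raises the stock of every candidate to $s_k$ and draws $s_k$ further test samples from each. It then removes every candidate whose test mean is more than $4\sqrt{\lambda/s_k}$ below the largest one.

> **Algorithm 1 (Prefetch).** Let $\mathcal C$ contain all arms and run level $0$. Run $\mathcal A$ with horizon $n$, answering each request with the next unused reward in stock. When $\mathcal A$ requests an arm $a$ whose stock $s$ is used up, let $k$ be the last level run and apply the matching rule.
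>
> 1. If $a\in\mathcal C$ and $|\mathcal C|\ge2$, run level $k+1$, provided $s_{k+1}\le\bar s$. If $s_{k+1}>\bar s$, empty $\mathcal C$ and apply rule 3.
> 2. If $\mathcal C=\{a\}$, raise the stock to $\lceil e^\lambda\rceil s$.
> 3. If $a\notin\mathcal C$, raise the stock to $s+M\lceil\varepsilon s/M\rceil$.
>
> Stop after $T$ slots.

All sample counts are multiples of $M$, so the agents pull in lockstep. Each level and each refill costs one round. For Bernoulli rewards, agents need only report sums, from which the coordinator generates the rewards in uniformly random order.

### 3.2 Rehearse: A Reduction for Arbitrary Classes

Stocks are useless when $\mathcal A$ may never pull the same arm twice. Instead, the coordinator runs $\mathcal A$ on an estimated instance, and the team samples the arms that $\mathcal A$ would pull there. Put
$$\Lambda=\lceil\log N\rceil,\qquad m=\lceil n/\Lambda\rceil .$$

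#### 3.2.1 Constructing the reference instance

Let $\bar w$ be a probability vector on $\Theta$. For an arm $a$ and $\theta'\in\Theta$, let $\mathrm{rad}_a(\theta')$ be the least radius at which the closed $h$-ball around $P_{\theta'}(\cdot|a)$ has $\bar w$-mass greater than $1/2$.

The *median* of $\bar w$ is the instance $Q$ with $Q(\cdot|a)=P_{\theta_a}(\cdot|a)$, where $\theta_a$ minimizes $\mathrm{rad}_a$. It need not belong to $\Theta$.

#### 3.2.2 Constructing the sampling distribution

The inputs are $Q$, an integer *scale* $1\le t\le m$, a *budget* $B\ge1$, and a *fallback* distribution $q$ on arms. Let $g(a)$ be the mean reward under $Q$, and let $\hat a$ maximize $g$. Define
$$d(a)=g(\hat a)-g(a),\qquad \phi(a)=\min\{d(a)^2,\ d(a)/B\}.$$

A *rehearsal* is a run of $\mathcal A$ on simulated observations from $Q$. It stops after $t$ pulls, or earlier once the sum of $\phi$ over its pulls reaches $1$. Call the rehearsal *costly* if this sum reaches $1$ with probability at least $1/2$, and *cheap* otherwise.

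Let $\nu(a)$ be the expected number of pulls of $a$ in a rehearsal. Then $\nu(1)\le t$ and $\nu(\phi)\le2$. The team samples from
$$\pi=\frac q3+\frac{\nu}{3t}+\Big(\frac23-\frac{\nu(1)}{3t}\Big)\delta_{\hat a}.\tag{1}$$

#### 3.2.3 Communication policy

The coordinator keeps weights $w$ on $\Theta$. To *read* a real sample $(a,o)$, it multiplies each $w(\theta')$ by the square root of the density $P_{\theta'}(o|a)$ and renormalizes. Time is divided into *stages*, during which $(t,B,q)$ is fixed. Stages are divided into *segments*, during which $\pi$ is fixed.

> **Algorithm 2 (Rehearse).** The parameters are an integer $t_0\le m$ and $B_0\ge1$. Put $\ell_0=\lceil t_0/M\rceil$.
>
> *Burn-in.* Each agent runs its own copy of a single-agent algorithm for $t_0$ slots. Let $q$ be the empirical distribution of the coordinator's pulls. Set $t=t_0$ and $B=B_0$, and let $w=\bar w$ be uniform.
>
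> Repeat the following segment until slot $T$.
>
> 1. Compute the median $Q$ of $\bar w$ and announce $\pi$ from (1). In every slot of the segment, each agent draws its arm independently from $\pi$.
> 2. In the first $\ell_0$ slots, the coordinator reads only its own samples, as they arrive. It then works in batches. Having read $\ell$ samples in this segment, it waits $\lceil\ell/M\rceil$ slots, collects all samples of these slots, and reads them one by one in a fixed order.
> 3. End the segment, discarding unread samples, as soon as one or both of the following occur.
>    - *Reset:* $\mathrm{TV}(w,\bar w)>1/4$. Set $\bar w=w$.
>    - *End of stage:* $10^8\Lambda t$ samples have been read in this stage. If at least half were read under costly rehearsals, double $B$. Otherwise replace $t$ by $\min\{2t,m\}$, and replace $q$ by the empirical distribution of $\hat a$ over the stage's samples read under cheap rehearsals.

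## 4 Theoretical Results for Regret and Communication Cost

### 4.1 Main Results

**Theorem 1 (standard setting).** *Let $\mathcal A$ be any algorithm with horizon $n$, and let $n_a$ be its expected number of pulls of arm $a$. On every instance, Prefetch satisfies the following.*

*(i) (Individual regret)*
$$\bar R_T\le(1+3\varepsilon)\frac{R_{\mathcal A}(n)}M+\frac CM\min\Big\{\sum_{a:\Delta(a)>0}\frac{\lambda}{\Delta(a)},\ \varepsilon\sqrt{Kn}\Big\}+3\sum_a\Delta(a).$$

*(ii) (Communication cost) If the optimal arm is unique, the expected number of rounds is at most*
$$C_\varepsilon\Big(\log\frac1{\Delta_{\min}}+K\log\log\frac{8K}{\Delta_{\min}}+\sum_a\log\Big(1+\frac{\Delta(a)^2n_a}{\log n}\Big)\Big),$$
*where $C_\varepsilon$ depends only on $\varepsilon$. The $\log\log$ factor can be dropped when $n>72K\lambda^2/(\varepsilon\Delta_{\min})^2$.*

Two lemmas underlie the structured setting. Let $\theta$ be the true instance and put
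$$r=R_{\mathcal A}(m),\qquad H=\min\{1/\Delta_{\min},\sqrt m\},\qquad x=\sum_a\pi(a)\,h^2\big(P_\theta(\cdot|a),Q(\cdot|a)\big).$$
The first lemma says that the median is accurate although it is rarely recomputed.

**Lemma 1.** *Let $X$ be the sum of $x$ over all samples read, and let $J$ be the number of resets. Conditionally on the burn-in,*
$$\mathbb E\,e^{X/16}\le N,\qquad \mathbb E\,(5/4)^J\le N^2 .$$

The second says that $\pi$ is safe to play, and that an accurate rehearsal reflects the true regret of $\mathcal A$.

**Lemma 2.** *Let $\rho=q(\Delta)$.*

*(a) For every $Q$,*
$$t\Delta(\hat a)\le2t\rho+H(1+96tx),\qquad t\,\pi(\Delta)\lesssim t\rho+B+H(1+tx),\qquad \pi(\Delta)\lesssim\rho+\frac{B+\sqrt t}{t}+\sqrt x .$$

*(b) Suppose $tx\le10^{-5}$. If the rehearsal is costly, then $B\le32r$. If it is cheap, then $t\Delta(\hat a)\le16r+2H$.*

**Theorem 2 (structured setting).** *Let $\Theta$ be any class of $N$ instances.*

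*(i) (Every algorithm, every instance) For every $\mathcal A$, Rehearse with $t_0=B_0=1$ satisfies, on every $\theta\in\Theta$,*
$$\bar R_T\lesssim\frac{\Lambda\log n}{M}\Big(R_{\mathcal A}(m)+\min\Big\{\frac1{\Delta_{\min}},\sqrt m\Big\}\Big)+\Lambda+\log n .$$
*Its expected number of rounds is $O((\Lambda+\log n)\log n)$.*

*(ii) (Constant communication) Let $M\ge2$, $\gamma\ge1$ and $\alpha\in[1/2,1]$. Suppose that for every horizon $s$, some single-agent algorithm has regret at most $\gamma s^\alpha$ on all of $\Theta$. Then the agents can achieve, on all of $\Theta$,*
$$\bar R_T\lesssim\gamma T^\alpha\Big(\frac\Lambda M\Big)^{1-\alpha}\log M+\Lambda+\log M$$
*with $O((\Lambda+\log M)\log M)$ expected rounds.*

Since $R_{\mathcal A}(m)\le R_{\mathcal A}(n)$, part (i) gives a speedup of order at least $M/(\Lambda\log n)$ whenever $R_{\mathcal A}(n)\ge H+M$. The next theorem shows that $\Lambda$ is needed in both the speedup and the number of rounds.

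**Theorem 3 (lower bounds).** *Let $\Lambda$ and $T_1$ be integers with $C\log^2n\le\Lambda\le\sqrt M$ and $1\le T_1\le T$. Each of the following holds for some class of at most $e^\Lambda$ instances in which only rewards are observed and $\Delta_{\min}\ge1/2$.*

*(i) (Speedup) Some $\mathcal A$ has $R_{\mathcal A}(n)\lesssim MT_1(\log n)/\Lambda$ on every instance. Every $M$-agent algorithm, even with a round after every slot, has $\bar R_T\ge T_1/3$ on some instance.*

*(ii) (Rounds) Some $\mathcal A$ has $R_{\mathcal A}(n)\le\Lambda T_1$ on every instance. Every $M$-agent algorithm that uses at most $c\Lambda/\log^2n$ expected rounds on each instance has $\bar R_T\ge T_1/3$ on some instance.*

The idea behind Theorem 2 is as follows. A stage reads $10^8\Lambda t$ samples, while the total estimation error is $O(\Lambda)$. Most samples of a stage therefore satisfy the hypothesis of Lemma 2(b). The stage then either finds a fallback with gap $O((r+H)/t)$, or shows that $\mathcal A$ itself pays regret of order $B$, in which case the team can afford to double $B$. Full proofs are in Appendix A.

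### 4.2 Discussion

**UCB and Thompson sampling.** The bound in Theorem 1(ii) stays bounded as $T\to\infty$ whenever $R_{\mathcal A}(n)=O(\log n)$. For UCB1 we have $n_a\le8\Delta(a)^{-2}\log n+1+\pi^2/3$ [2], so the last sum in that bound is $O(K)$.

For Bernoulli rewards, Thompson sampling attains the Lai–Robbins constant $c^*$ [1]. Prefetch then gives, with constant communication,
$$\limsup_{T\to\infty}\frac{M\bar R_T}{\log T}\le(1+3\varepsilon)c^*+C\varepsilon\sum_{a:\Delta(a)>0}\frac1{\Delta(a)} .$$
With kl-UCB$^{++}$ [17] as input, the same bound holds together with $\bar R_T=O(\sqrt{KT/M}+K)$.

**Batched learning.** For $M=1$, Theorem 1 and Theorem 2(i) describe batched algorithms with adaptively chosen batch sizes. In particular, every algorithm on every finite class can be batched into $O(\log(NT)\log T)$ expected batches, at the stated cost in regret.

**Infinite classes.** Suppose every instance is within total variation $n^{-2}$, on every arm, of a member of a class of size $N$. A coupling shows that replacing the instance by that member changes each regret, and the expected number of rounds, by $O(1)$. So Theorem 2(i) still holds with $\sqrt m$ in place of the minimum. Here $N$ usually grows with $n$.

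## 5 Conclusions

Low-communication cooperation does not depend on a particular learning rule. In standard bandits, every algorithm can be distributed almost without loss. In general classes and for large teams, the worst-case loss is a factor $\tilde\Theta(\log N)$. It is caused by acting in parallel, and $\tilde O(\log N)$ rounds suffice to attain it.

Rehearse is an information-theoretic construction. It enumerates the class, computes expectations over runs of $\mathcal A$, and sends long messages. We leave open efficient versions, the remaining powers of $\log n$, and the best general speedup when $M<\log^2N$.

## A Proofs

### A.1 Proof for Theorem 1

Continue the process beyond slot $T$ until $\mathcal A$ has made all $n$ requests. This can only increase regret and communication.

Draw all rewards in advance, as in the reward-stack model [16, §4.6]. Use one stack per arm for $\mathcal A$, and a separate test stack for each arm and each level $k\le\log_2n$. Let $N_a$ be the number of requests for $a$, and put $V=\sum_a\Delta(a)N_a$. The run of $\mathcal A$ has its usual law and is independent of the test stacks. Thus $\mathbb EN_a=n_a$ and $\mathbb EV=R_{\mathcal A}(n)$.

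Let $\mathcal B$ be the event that some test mean at some level $k$ errs by more than $\sqrt{\lambda/s_k}$. Hoeffding's inequality gives
$$\Pr(\mathcal B)\le2\varepsilon Ye^{-2\lambda}\le2\varepsilon e^{-\lambda}/Y .$$
Outside $\mathcal B$, the tests have three properties:

- no test removes an optimal arm;
- an arm removed at level $k$ has $\Delta(a)>2\sqrt{\lambda/s_k}$;
- an arm that survives level $k$ has $\Delta(a)\le6\sqrt{\lambda/s_k}$.

**Proof for the regret.** Fix a suboptimal arm $a$. Level $0$ pulls it at most $2\min\{\lambda,\bar s\}+2M$ times.

Suppose $a$ takes part in level $k+1$, which pulls it at most $4s_k$ times. That level was triggered by a candidate $b$ with $N_b>s_k$. There are two cases.

*Case 1: $\mathcal B$ holds and $\Delta(b)>\Delta(a)/2$.* Then $s_k\Delta(a)\le2V$. Since the $s_k$ double, the pulls of $a$ in all such levels cost at most $16V\mathbf 1_{\mathcal B}$.

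*Case 2: otherwise.* Then $a$ survived level $k$ together with an arm of gap at most $\Delta(a)/2$, namely $b$ or an optimal arm. If $s_k\Delta(a)^2\ge256\lambda$, this forces some test mean of level $k$ to err by at least $\Delta(a)/8$. That has probability at most
$$2Ke^{-s_k\Delta(a)^2/32}\le2e^{-s_k\Delta(a)^2/64}.$$
Summing over $k$ and using $s_{k+1}\le\bar s$, such levels pull $a$ an expected $O(\min\{\lambda/\Delta(a)^2,\bar s\})$ times.

Rule 3 never raises the stock above $(1+\varepsilon)N_a+M$. Rule 2 applies to $a$ only on $\mathcal B$, and never raises the stock above $2e^\lambda N_a$. By independence of $V$ and $\mathcal B$, the group regret is at most
$$\big(1+\varepsilon+(16K+2e^\lambda)\Pr(\mathcal B)\big)R_{\mathcal A}(n)+C\sum_{a:\Delta(a)>0}\min\Big\{\frac\lambda{\Delta(a)},\ \bar s\Delta(a)\Big\}+3M\sum_a\Delta(a).$$

Since $Y\ge2K\ge4$ and $e^\lambda\ge16$, the first coefficient is at most $1+3\varepsilon$. Each minimum is at most $\sqrt{\lambda\bar s}=\varepsilon\sqrt{n/K}$. All agents pull the same arms, so dividing by $M$ proves (i).

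**Proof for the communication cost.** Every run has $O(Y)$ rounds, so $\mathcal B$ contributes $O(1)$ in expectation. Assume that $\mathcal B$ does not hold.

Rule 1 is invoked after level $k$ only if $s_k\le36\lambda/\Delta_{\min}^2$. Either $s_0\ge\lambda$, or level $0$ is the only level. Hence there are $O(1+\log(1/\Delta_{\min}))$ levels.

Rule 2 is applied at most $1+(\log n)/\lambda\le1+1/\varepsilon$ times.

An arm removed by a test has stock at least $\lambda/\Delta(a)^2$. So rule 3 is applied to it at most
$$1+\frac2\varepsilon\log\Big(1+\frac{N_a\Delta(a)^2}\lambda\Big)$$
times. Jensen's inequality and $\lambda\ge\varepsilon\log n$ give the last sum in (ii), plus $O_\varepsilon(K)$.

It remains to count refills of the arms that leave $\mathcal C$ when it is emptied. Their stocks exceed $\bar s/2$. By concavity and $\sum_aN_a=n$, they cause at most $K+(2K/\varepsilon)\log(1+2\lambda/\varepsilon^2)$ rounds.

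Emptying $\mathcal C$ requires $\bar s<72\lambda/\Delta_{\min}^2$, that is, $n<72K\lambda^2/(\varepsilon\Delta_{\min})^2$. Together with $\lambda\lesssim\log(nK/\varepsilon)$, this implies $\lambda\lesssim\log(2K/(\varepsilon\Delta_{\min}))$, which gives the $\log\log$ term. ∎

### A.2 Proof for Theorem 2

For (ii), if $\Lambda>M$, the agents meet the bound without communicating. Otherwise run Rehearse with $t_0=\lceil m/M^2\rceil$ and $B_0=\gamma m^\alpha$. Use the assumed algorithm with horizon $m$ as $\mathcal A$, and the one with horizon $t_0$ for the burn-in.

In both parts, each agent's burn-in regret equals $\mathbb E[t_0\rho]$ for the initial fallback. It is at most $B_0$, and also at most $1+2B_0/M$. Put
$$G=32r+2H+B_0,\qquad S=\log(2m/t_0)+\log(2+r/B_0).$$

**Step 1: the budget and the fallback stay under control.** For each stage define $W=\max\{t\rho,B,2G\}$. For a completed stage, let $z$ be the average of $tx$ over its samples. These averages sum to at most $X/(10^8\Lambda)$. We claim that the next stage satisfies
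$$W'\le W\exp(2\cdot10^6z).\tag{2}$$

Suppose first that $B$ is doubled. If $B\le32r$, then $2B\le2G\le W$. If $B>32r$, Lemma 2(b) shows that $tx>10^{-5}$ for every sample read under a costly rehearsal. Then $z\ge10^{-5}/2$, and (2) holds again.

Suppose instead that $(t,q)$ is updated. Every sample read under a cheap rehearsal satisfies
$$t\Delta(\hat a)\le W/2+3\cdot10^5\,tx\,W .$$
This follows from Lemma 2(b) when $tx\le10^{-5}$, and from the first bound of Lemma 2(a) otherwise. These samples form more than half of the stage, so their average of $tx$ is at most $2z$. Since $t'\le2t$, we get $t'\rho'\le W(1+12\cdot10^5z)$. This proves (2).

Let $W_0$ be the initial value of $W$. It is determined by the burn-in, and $\mathbb EW_0\lesssim G$. By (2), every stage has
$$W\le W^*:=W_0\,e^{X/(50\Lambda)} .$$

**Step 2: the number of stages.** A stage with $t=m$ is never completed, because $10^8\Lambda m>n$. So $t$ is updated $O(S)$ times. There are also $O(S)$ doublings of $B$ with $B\le32r$. Every other doubling has $z\ge10^{-5}/2$, so its stage contributes at least $500\Lambda$ to $X$.

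The number $I$ of stages therefore satisfies $I\lesssim S+X/\Lambda$. The number of segments is at most $I+J$.

**Step 3: regret.** After the burn-in, each agent's regret is the expected sum of $\pi(\Delta)$ over slots. The second bound of Lemma 2(a) gives
$$\sum_{\text{samples read}}\pi(\Delta)\lesssim I\Lambda W^*+HX\lesssim W^*(S\Lambda+X).$$
A segment in which $\ell$ samples are read has at most $2\ell/M+1$ slots after its first $\ell_0$. These slots, together with the first slot of every segment, cost
$$O\big(W^*(S\Lambda+X)/M+I+J\big).$$

The remaining $\ell_0-1$ opening slots of a segment exist only in part (ii). There $\ell_0-1\le\min\{t/M,\ m/M^2\}$ and $\sqrt m\le B_0\le W^*$. One sample is read in each such slot. By the third bound of Lemma 2(a) and Cauchy–Schwarz, these slots cost at most a constant times
$$(I+J)\frac{W^*}M+\frac{\sqrt m}M\sqrt{X(I+J)}\ \lesssim\ \frac{W^*}{M}(I+J+X).$$

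Conditionally on the burn-in, Lemma 1 gives $\mathbb EX^2\lesssim\Lambda^2$, $\mathbb EJ^2\lesssim\Lambda^2$ and $\mathbb Ee^{X/(25\Lambda)}\le e$. Applying Cauchy–Schwarz once more and adding the burn-in,
$$\bar R_T\lesssim\frac{S\Lambda}M(r+H+B_0)+S+\Lambda .$$

In (i), $S\lesssim\log n$ and $B_0=1\le H$. In (ii), $S\lesssim\log M$, $r+H\le2B_0$ and $m\le2n/\Lambda$. Both regret bounds follow.

**Step 4: communication.** Each fully read batch at least doubles the number of samples read in its segment. A segment therefore uses $O(1+\log(n/\ell_0))$ rounds. This is $O(\log n)$ in (i). In (ii) it is $O(\log M)$, because $n\le Mm$ and $\ell_0\ge m/M^3$. The expected number of segments is $O(S+\Lambda)$. ∎

### A.3 A Proof of Lemma 1

Condition on the burn-in and index the samples read by $s=1,2,\dots$. Discarded samples never affect the algorithm. Given the earlier samples read, $(a_s,o_s)$ has $a_s\sim\pi$ and $o_s\sim P_\theta(\cdot|a_s)$. The total number read is a bounded stopping time.

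**Accuracy.** Fix an arm $a$. The balls defining $\mathrm{rad}_a(\theta)$ and $\mathrm{rad}_a(\theta_a)$ both have mass greater than $1/2$, so they intersect. Hence
$$h\big(P_\theta(\cdot|a),Q(\cdot|a)\big)\le2\,\mathrm{rad}_a(\theta).$$
The instances at distance at least $\mathrm{rad}_a(\theta)$ from $P_\theta(\cdot|a)$ have $\bar w$-mass at least $1/2$. Just before a sample is read, $\mathrm{TV}(w,\bar w)\le1/4$, so their $w$-mass is at least $1/4$. Therefore
$$\sum_{\theta'}w(\theta')\,h^2\big(P_\theta(\cdot|a),P_{\theta'}(\cdot|a)\big)\ge\frac1{16}\,h^2\big(P_\theta(\cdot|a),Q(\cdot|a)\big).\tag{3}$$

Define
$$Z_s=\sum_{\theta'\in\Theta}\ \prod_{u\le s}\sqrt{\frac{P_{\theta'}(o_u|a_u)}{P_\theta(o_u|a_u)}} .$$
Then $Z_0=N$ and $Z_s\ge1$, and the weights are proportional to the summands. Let $x_s$ be the value of $x$ for sample $s$. By (3), the conditional mean of $Z_s/Z_{s-1}$ is at most $1-x_s/16$. So $Z_s\exp(\sum_{u\le s}x_u/16)$ is a supermartingale, and $\mathbb Ee^{X/16}\le N$.

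**Resets.** Consider the interval from a reset (or the start) at index $\sigma$ to the next reset (or the end) at index $\tau$. Let $U(\theta')$ be the product of the square-root likelihood ratios over this interval, and write $\bar w(\cdot)$ for averages under the weights at $\sigma$.

By optional stopping, $\bar w(U^2)$ has conditional mean at most $1$. Also $Z_\tau/Z_\sigma=\bar w(U)$, and the weights at $\tau$ are $w=\bar wU/\bar w(U)$. Hence
$$\frac{\bar w(U^2)}{(Z_\tau/Z_\sigma)^2}=1+\chi^2(w\,\|\,\bar w)\ge1+4\,\mathrm{TV}(w,\bar w)^2 .$$
The right side exceeds $5/4$ if the interval ends in a reset. Thus $Z^2(5/4)^{\#\text{resets}}$ is a supermartingale along the endpoints of these intervals. Since $Z\ge1$, we get $\mathbb E(5/4)^J\le N^2$. ∎

### A.4 A Proof of Lemma 2

Write $h(a)=h(P_\theta(\cdot|a),Q(\cdot|a))$ and
$$f(a)=|g(a)-\mu(a)|+|g(\hat a)-\mu(\hat a)| .$$
Rewards are observed and lie in $[0,1]$, so $f(a)^2\le4h(a)^2+4h(\hat a)^2$. By (1),
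$$\nu(h^2)\le3tx,\qquad q(f^2)\le24x,\qquad\nu(f^2)\le24tx .\tag{4}$$
Since $\Delta(a)-\Delta(\hat a)=\mu(\hat a)-\mu(a)$, we also have
$$|\Delta(a)-\Delta(\hat a)-d(a)|\le f(a).\tag{5}$$

We will use the following implication, valid for every arm $a$ and all $y,y'\ge0$:
$$\Delta(a)\le y+y'\quad\Longrightarrow\quad\Delta(a)\le2y+H(4y'^2+1/m).\tag{6}$$
If $\Delta(a)\ge1/H$, then either $\Delta(a)\le2y$ or $\Delta(a)\le H\Delta(a)^2\le4Hy'^2$. If $0<\Delta(a)<1/H$, then $H=\sqrt m$ and $\Delta(a)\le H/m$. This proves (6).

**Part (a).** By (5), $\Delta(\hat a)\le\Delta(b)+f(b)$ for every arm $b$. Hence
$$\Delta(\hat a)\le2\Delta(b)+H\big(4f(b)^2+1/m\big).\tag{7}$$
Averaging over $b\sim q$ gives the first bound.

The definition of $\phi$ gives $d\le B\phi+\sqrt\phi$. So (5) yields
$$\Delta(a)\le\big(\Delta(\hat a)+B\phi(a)\big)+\big(\sqrt{\phi(a)}+f(a)\big).\tag{8}$$
Apply (6) and integrate against $\nu$. Using $\nu(\phi)\le2$ and (4),
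$$\nu(\Delta)\le2t\Delta(\hat a)+4B+H(17+192tx).$$
With (1) and the first bound, this gives the second bound.

For the third, integrate (8) directly. Cauchy–Schwarz gives
$$\nu(\Delta)\le t\Delta(\hat a)+2B+\sqrt{2t}+t\sqrt{24x},\qquad\Delta(\hat a)\le\rho+\sqrt{24x}.$$

**Part (b).** We first compare the law of the stopped rehearsal under $Q$ with its law when observations come from $P_\theta$ and the stopping rule is unchanged.

For numbers $\zeta_s\ge-1$,
$$\Big(1-\prod_s(1+\zeta_s)\Big)_+\le\Big|\sum_s\zeta_s\Big|+2\Big(\sum_s\zeta_s^2\Big)^{1/2}.\tag{9}$$
This is trivial if $\sum\zeta_s^2\ge1/4$. Otherwise it follows from $\log(1+\zeta)\ge\zeta-\zeta^2$ on $[-1/2,1/2]$.

Along the rehearsal, take $\zeta_s=\sqrt{P_\theta(o_s|a_s)/Q(o_s|a_s)}-1$. Under $Q$, given the past and $a_s$, its mean is $-h(a_s)^2$ and its second moment is at most $2h(a_s)^2$.

Put $\eta=\nu(h^2)\le3\cdot10^{-5}$, and let $L=\prod_s(1+\zeta_s)^2$ be the likelihood ratio. By (9) and orthogonality of martingale increments, the total variation distance between the two laws is
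$$\mathbb E_Q(1-L)_+\le2\,\mathbb E_Q(1-\sqrt L)_+\le2\big(\eta+3\sqrt{2\eta}\big)\le1/8 .$$

By Markov's inequality, $\sum_s\Delta(a_s)>8r$ has probability at most $1/8$ under $P_\theta$. By (4), $\sum_sf(a_s)^2>1/8$ has probability at most $1/8$ under $Q$. So with $Q$-probability at least $5/8$,
$$\sum_s\Delta(a_s)\le8r\quad\text{and}\quad\sum_sf(a_s)^2\le1/8 .\tag{10}$$

If the rehearsal is costly, some outcome satisfies both (10) and $\sum_s\phi(a_s)\ge1$. By (5), $d\le\Delta+f$, and hence $\phi\le2\Delta/B+4f^2$. Thus $1\le16r/B+1/2$, that is, $B\le32r$.

If the rehearsal is cheap, some outcome satisfies (10) and has $t$ pulls. Summing (7) over these pulls gives $t\Delta(\hat a)\le16r+2H$. ∎

### A.5 Proof for Theorem 3

**Proof for the speedup.** Fix a large constant $C_1$, and take the constant $C$ in the hypothesis large compared with $C_1$. Set
$$D=\lceil C_1MT_1(\log n)/\Lambda\rceil,\qquad\beta=\sqrt{64(\log n)/D}.$$
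The hypothesis implies that $n$ is large and that
$$D\le n,\qquad\beta\le1/2,\qquad D\ge C_1T_1\sqrt M\log n,\qquad MT_1\beta^2\le\Lambda/16 .$$

*The instances.* An instance $\theta$ assigns a sign $\theta_v$ to each string $v$ over $\{\pm1\}$ of length less than $D$. There are two kinds of arms.

- A *probe* $v$ pays $(1+\xi)/4$, where $\xi\in\{\pm1\}$ has mean $\beta\theta_v$.
- A *path* $y\in\{\pm1\}^D$ pays $1$ if it is *winning*, meaning $\sum_{i\le D}y_i\theta_{y_{<i}}\ge\beta D/2$. Otherwise it pays $0$.

The path that follows $\theta$ is winning. Every arm that is not a winning path has gap at least $1/2$.

A single agent probes $y_{<i}$ and sets $y_i=\xi$ for $i=1,\dots,D$, and then plays $y$ forever. The terms $y_i\theta_{y_{<i}}$ are i.i.d. signs with mean $\beta$. So $y$ fails to win with probability at most $e^{-\beta^2D/8}\le1/n$, and $R_{\mathcal A}(n)\le D+1$.

Call it a *hit* if the team pulls a winning path in the first $T_1$ slots. The probability of a hit is unchanged if all paths are made to return $0$, so we analyze that process.

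*Independent signs.* First let the $\theta_v$ be independent and uniform. Given the data, they remain independent. Their posterior means are $\hat\theta_v=\tanh(\Xi_v\operatorname{artanh}\beta)$, where $\Xi_v$ is the sum of the signs observed at $v$. Put
$$\psi(y)=\sum_iy_i\hat\theta_{y_{<i}} .$$

Consider one slot, whose at most $M$ probes are chosen before any of their outcomes is seen. The change of $\psi(y)$ is a signed sum of the changes of $\hat\theta_v$ over the probed prefixes of $y$. This signed sum is determined by the longest probed prefix of $y$ and the next symbol of $y$. So there are at most $2M+1$ such sums, counting the empty one.

Reveal the outcomes one at a time. Each sum is then a martingale with at most $M$ increments, each of size at most $\operatorname{artanh}\beta\le2\beta$. By the sub-Gaussian maximal inequality, the expected maximum of these sums is at most $2\beta\sqrt{2M\log(2M+1)}$.

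Sum over the $T_1$ slots and apply Markov's inequality. With probability at least $0.95$, we have $\max_y\psi(y)\le\beta D/4$ throughout. While this holds, Hoeffding's inequality shows that any chosen path is winning with conditional probability at most $e^{-\beta^2D/32}=n^{-2}$. Hence, for every algorithm, a hit has probability at most $0.1$.

*Reduction to $e^\Lambda$ instances.* A transcript $\omega$ lists the arms and outcomes of the first $T_1$ slots. There are at most $2^{(D+2)n}$ transcripts. Let $L_\theta(\omega)=\prod_{\text{probes}}(1+\beta\theta_v\xi)$ be the likelihood ratio against the law $P_0$ in which probes return fair signs. Define
$$F_\omega(\theta)=L_\theta(\omega)\,\mathbf 1\{L_\theta(\omega)\le e^{\Lambda/8}\}\,\mathbf 1\{\omega\text{ contains a path winning for }\theta\}.$$

Draw $N=\lfloor e^\Lambda\rfloor$ independent uniform instances. For a fixed $\omega$, the sample average of $F_\omega$ exceeds its mean by $0.05$ with probability at most $\exp(-0.005Ne^{-\Lambda/4})$. This is smaller than $2^{-(D+2)n}$. So there is a sample $\Theta$ for which no $\omega$ has such an excess. This choice does not depend on the algorithm.

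For every $\theta$, we have $\mathbb E_\theta L_\theta\le(1+\beta^2)^{MT_1}\le e^{\Lambda/16}$. Hence $\Pr_\theta(L_\theta>e^{\Lambda/8})\le0.05$. It follows that
$$\frac1N\sum_{\theta\in\Theta}\Pr\nolimits_\theta(\text{hit})\le0.05+\mathbb E_{\omega\sim P_0}\Big[\frac1N\sum_{\theta\in\Theta}F_\omega(\theta)\Big]\le0.05+0.05+0.1 .$$
On some $\theta\in\Theta$, therefore, $\bar R_T\ge0.8\,T_1/2\ge T_1/3$.

**Proof for the rounds.** Put $b=20n^3$, $D=\lfloor\Lambda/\log b\rfloor$ and $k=\lceil\log_2(40M)\rceil$. The hypothesis gives $2k\le D\le n$.

*The instances.* An instance is a string $\theta\in\{1,\dots,b\}^D$, and the arms are all strings of length at most $D$.

- The prefix of $\theta$ of length $i<D$ pays $\theta_{i+1}/(2b)$ with probability $1/T_1$, which reveals $\theta_{i+1}$. Otherwise it pays $0$.
- The arm $\theta$ pays $1$, and all remaining arms pay $0$.

A single agent learns the symbols in order, with regret at most $DT_1\le\Lambda T_1$.

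Let $\theta$ be uniform and consider the first $T_1$ slots. Attach to each pull an independent coin with success probability $1/T_1$, which decides whether a proper prefix pays. An agent has $k$ or more successes with probability at most $1/k!\le1/(20M)$.

*Guessing is unlikely.* An agent's *view* consists of all observations made by anyone up to the last round, together with its own since then. Its *depth* is the number of symbols revealed in its view. Consider the restricted process in which an arm longer than the depth of the agent pulling it returns $0$. In this process the revealed symbols form a prefix of $\theta$.

Fix the coins and the algorithm's randomness. Suppose an agent has depth $i<D$ in some slot. Its view is then the same as if all arms of length at least $i$ always returned $0$ and no round followed the last one. So its arm is determined by $\theta_1,\dots,\theta_i$, its identity, the slot, and the time of the last round. Given $\theta_1,\dots,\theta_i$, this leaves at most $n^2$ possible arms.

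It follows that, except with probability $Dn^2/b\le0.05$, no agent pulls a prefix of $\theta$ longer than its depth. In that case the real and restricted processes coincide.

*Counting rounds.* With probability at least $0.9$, this holds and every agent has fewer than $k$ successes. The largest depth then grows by less than $k$ between consecutive rounds. Pulling $\theta$ therefore requires at least $D/k-1\ge D/(2k)$ rounds.

If the expected number of rounds is at most $D/(20k)$, Markov's inequality shows that, with probability at least $0.8$, nobody pulls $\theta$ in the first $T_1$ slots. Then $\bar R_T\ge T_1/3$ on some instance. Since $D/(20k)\ge c\Lambda/\log^2n$, the proof is complete. ∎
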